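\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\bf Covariance Decay in a Hamiltonian Spatio-Temporal Model:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A damped leap-frog recursion in a Gaussian random potential defines a
spatio-temporal process. The main theorem of Mazumder, Banerjee and Bhattacharya
asserts that its covariance vanishes when the spatial lag, the temporal lag, or
both tend to infinity. We give a short, self-contained proof, with a rate, for
the spatial limit, the joint limit, and the temporal limit on domains that grow
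without bound. It rests on a one-line induction along each trajectory. The
remaining case, the temporal limit on a bounded domain, cannot be proved: with
the squared exponential kernels of the model, it is false for all admissible
parameter values. Finally, we show that the entire assertion holds for the
Markov process described by the likelihood of the original article.
\end{abstract}

\tableofcontents

\section{Introduction}

Observations far apart in space or time are often nearly uncorrelated, and one
would like a spatio-temporal model to reproduce this. For nonlinear dynamic
models the covariance is seldom explicit, so its decay must be deduced from the
dynamics. \citet{MBB} construct such a model from modified Hamiltonian
equations, with a Gaussian potential $V$ and a mass that depends on the location
and on the spatial domain. Their Theorem 2.1 asserts that the observed process
$Y$, with time step $\delta$, satisfies
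\begin{equation}\label{claim}
\cov\bigl(Y(s,h\delta),Y(s',h'\delta)\bigr)\to0
\quad\text{as }\|s-s'\|\to\infty\text{ and/or }|h-h'|\to\infty .
\end{equation}
By their Remark 3, the spatial limit is taken along an increasing sequence of
compact domains.

The difficulty is that one draw of $V$ drives every step, so $V'$ is evaluated
at points that depend on $V$. Dependence of this kind is familiar from Gaussian
process state-space models \citep{Frigola,Guha}. \citet{Hewing} and
\citet{Beckers} contrast it with approximations that discard earlier
evaluations, and the latter also study boundedness of trajectories. For the
present recursion, \citet{Bhatta} bounds moments of the derivatives of $V$ on
compact sets and takes boundedness of the iterates as an assumption.

The only earlier argument for \eqref{claim} that we know of is in Appendix D of
\citet{MBB}. It conditions on the latent process and expands three families of
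conditional covariances recursively. We keep two of its ideas: the leading term
comes from the initial field, and large masses suppress the remainder. We apply
them to the trajectory itself. As $V'$ grows sublinearly, an induction of the
kind customary for dissipative systems bounds the force at all times, and the
Cauchy--Schwarz inequality finishes the proof. No conditioning, covariance
recursion, independence assumption or result of \citet{MBB} is needed.

This proves \eqref{claim} except when the temporal lag diverges on a bounded
domain. \emph{In that case \eqref{claim} is false}, so the theorem as literally
worded has no proof. With positive probability, the potential holds the
trajectory away from zero for all large times.

Section \ref{model} gives the model, the decay theorem and the counterexample,
and then treats the Markov version of the model. Section \ref{summary}
concludes. The lemmas and theorems are proved in Appendix \ref{proofs}.

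\section{The Hamiltonian model and its lagged covariance}\label{model}

\subsection{The leap-frog recursion and its specification}

Fix $\delta>0$ and $\alpha,\beta\in(-1,1)$. Let $S\subset\R^2$ be non-empty and
compact, and write $u^2=(u_1^2,u_2^2)$ for $u\in\R^2$.

\begin{definition}[\citealp{MBB}]
The mass at $s\in S$ is $M_s=\exp(\max_{u\in S}\|s^2-u^2\|^2)$. With $f=V'$, the
observed values $Y_h=Y_h(s)=Y(s,h\delta)$ and the latent values
$X_h=X_h(s)=X(s,h\delta)$ satisfy, for $h=0,1,\ldots$,
\begin{align}
Y_{h+1}&=\beta Y_h+\frac{\delta}{M_s}\Bigl(\alpha X_h-\frac\delta2 f(Y_h)\Bigr),
\label{obs}\\
X_{h+1}&=\alpha^2X_h-\frac\delta2\bigl(\alpha f(Y_h)+f(Y_{h+1})\bigr).
\label{lat}
\end{align}
\end{definition}

We make two assumptions.
\begin{enumerate}
\item[A1.] $X_0$ and $Y_0$ are centered Gaussian fields on $\R^2$ with bounded
variances, and $c_0(s,s')=\cov(Y_0(s),Y_0(s'))\to0$ as $\|s-s'\|\to\infty$.
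\item[A2.] $V$ is a centered Gaussian process on $\R$ whose covariance $c_v$ is
twice continuously differentiable, with
$c_f(y,z)=\partial_y\partial_zc_v(y,z)$ Lipschitz.
\end{enumerate}
Assumption A1 covers both the squared exponential and the Mat\'ern initial
fields of \citet{MBB}. Decay of $c_0$ is necessary, being the case $h=h'=0$ of
\eqref{claim}. Assumption A2 is the general form of their condition on $V$.
Under it, $f$ is centered Gaussian with covariance $c_f$, so for some $L$,
\begin{equation}\label{incr}
E\bigl(f(y)-f(z)\bigr)^2=c_f(y,y)-2c_f(y,z)+c_f(z,z)\le L|y-z|.
\end{equation}
As usual, we take the continuous version of $f$.

By the \emph{standard specification} we mean the particular choice made by
\citet{MBB}: $X_0$, $Y_0$ and $V$ are independent, and each has a covariance of
the form $\sigma^2e^{-\eta r^2}$ at distance $r$, with its own $\sigma,\eta>0$.

Below, $\|Z\|_p=(E|Z|^p)^{1/p}$. The letter $C$ denotes finite constants that
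may depend on $\alpha,\beta,\delta$ and the kernels, but not on the domain, the
locations or the times.

\subsection{Decay of the covariance}

The first lemma controls the growth of the force.

\begin{lem}\label{growth}
Under A2, for each $\varepsilon>0$ there is a random variable $A\ge0$, determined
by $f$, such that $EA^2<\infty$ and $|f(y)|\le A+\varepsilon|y|$ for all
$y\in\R$.
\end{lem}

The second is deterministic and sums two geometric series. Put
\[
\kappa=\frac{\delta}{1-|\beta|}\Bigl(1+\frac{\delta}{1-\alpha^2}+\frac\delta2\Bigr).
\]

\begin{lem}\label{linear}
Let $M\ge1$ and $F\ge0$, and let real sequences $(y_j),(x_j),(w_j)$ satisfy
\begin{equation}\label{lin}
y_{j+1}=\beta y_j+\frac\delta M\Bigl(\alpha x_j-\frac\delta2w_j\Bigr),\qquad
x_{j+1}=\alpha^2x_j-\frac\delta2(\alpha w_j+w_{j+1}).
\end{equation}
If $|w_j|\le F$ for $0\le j<h$, then $|y_h-\beta^hy_0|\le\kappa(|x_0|+F)/M$.
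\end{lem}

We measure the size of the domain by $d(S)=\max_{u,v\in S}\|u^2-v^2\|$.

\begin{thm}\label{main}
Under A1 and A2, for all $s,s'\in S$ and $h,h'\ge0$,
\begin{equation}\label{rate}
\bigl|\cov(Y_h(s),Y_{h'}(s'))-\beta^{h+h'}c_0(s,s')\bigr|\le Ce^{-d(S)^2/4}.
\end{equation}
In particular, let $S_1\subset S_2\subset\cdots$ be compact and let
$s_n,s_n'\in S_n$. Then $\cov(Y_{h_n}(s_n),Y_{h_n'}(s_n'))$, computed on the
domain $S_n$, tends to $0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\|s_n-s_n'\|\to\infty$, with arbitrary $h_n,h_n'$;
\item[(ii)] $|h_n-h_n'|\to\infty$ and $\bigcup_nS_n$ is unbounded, with arbitrary
$s_n,s_n'$.
\end{enumerate}
\end{thm}

\subsection{Failure of temporal decay on bounded domains}

The condition on the domains in (ii) cannot be removed for any parameter values.

\begin{thm}\label{false}
Assume the standard specification, and let $D\subset\R^2$ be bounded. There is
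$q>0$ such that, for every compact $S\subset D$, every $s\in S$ and every
$m\ge1$,
\begin{equation}\label{floor}
\sup_{|h-h'|\ge m}\cov(Y_h(s),Y_{h'}(s))\ge q .
\end{equation}
\end{thm}

Under the standard specification, therefore, \eqref{claim} holds along an
increasing sequence of compact domains if and only if their union is unbounded.
In particular, it fails on every fixed domain.

\begin{remark}
The final bound in the argument of \citet{MBB} contains, for $h>h'$, the term
$\delta^2\epsilon(1-|\beta|^{h-h'})/\{2M_s(1-|\beta|)\}$. Their $\epsilon$ does
not depend on $h$ and is positive for $h'\ge1$. With the masses fixed, this term
does not vanish as $h\to\infty$.
\end{remark}

\subsection{Connection to the Markov likelihood}

Section 3 of \citet{MBB} writes the likelihood as a product of one-step Gaussian
densities. These are the transition densities, for $\delta=1$, of a different
process, which we call the \emph{Markov version}. At step $h$ it replaces $f$ by
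$f_h$ in \eqref{obs} and by $g_h$ in \eqref{lat}. Here $f_0,g_0,f_1,g_1,\ldots$
are independent copies of $f$, independent of the initial fields. For this
process, all of \eqref{claim} is true.

\begin{thm}\label{markov}
For the Markov version with the standard specification, the conclusions of
Theorem \ref{main} hold. Moreover, for some $\rho\in(0,1)$ depending only on
$\alpha$ and $\beta$,
\begin{equation}\label{geom}
|\cov(Y_h(s),Y_{h'}(s'))|\le C\rho^{|h-h'|}.
\end{equation}
\end{thm}

\section{Summary and conclusion}\label{summary}

Uniformly in time, the observed process differs from $\beta^hY_0(s)$ by at most
a square-integrable variable divided by the mass. This single estimate gives
covariance decay whenever a lag diverges and the domain grows without bound. On
a bounded domain, a potential that is drawn once produces lasting temporal
dependence, whereas redrawing it gives geometric decay. Like \eqref{claim}, these
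results concern covariances. The variances can also tend to zero, so Theorem
\ref{main} should not be read as a statement about correlations.

\appendix
\section{Proofs of the results}\label{proofs}

\noindent\textbf{Lemma \ref{growth}.} \emph{For each $\varepsilon>0$,
$|f(y)|\le A+\varepsilon|y|$ on $\R$, with $EA^2<\infty$.}

\medskip\noindent
Proof: For integers $n\ge1$ let $G_n=\max_{|y|\le n}|f(y)|$. We bound $G_n$ by
Kolmogorov's dyadic argument \citep[see][Chapter I]{RY}. For $m\ge0$, cut
$[-n,n]$ into $2^{m+1}$ equal intervals, and let $\Delta_m$ be the largest
absolute difference of $f$ between the endpoints of one of them. Binary
expansion and continuity give $G_n\le|f(0)|+\sum_{m\ge0}\Delta_m$. By
\eqref{incr} and Gaussianity,
$E\Delta_m^8\le2^{m+1}\cdot105\,(Ln2^{-m})^4=Cn^42^{-3m}$. Hence
$\|G_n\|_8\le C\sqrt n$.

Put $A=\varepsilon+\sup_{n\ge1}(G_n-\varepsilon n)_+$. If $n-1\le|y|\le n$, then
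$|f(y)|\le G_n\le A+\varepsilon|y|$. Finally,
\[
E(A-\varepsilon)^2\le\sum_{n\ge1}E(G_n-\varepsilon n)_+^2
\le\sum_{n\ge1}\frac{EG_n^8}{(\varepsilon n)^6}
\le\frac{C}{\varepsilon^6}\sum_{n\ge1}\frac1{n^2}<\infty. \tag*{$\square$}
\]

\bigskip\noindent\textbf{Lemma \ref{linear}.} \emph{If $|w_j|\le F$ for $j<h$ in
\eqref{lin}, then $|y_h-\beta^hy_0|\le\kappa(|x_0|+F)/M$.}

\medskip\noindent
Proof: The second recursion gives $|x_j|\le|x_0|+\delta F/(1-\alpha^2)$ for
$j<h$. The first then gives
\[
|y_h-\beta^hy_0|
=\frac\delta M\Bigl|\sum_{j<h}\beta^{h-1-j}\Bigl(\alpha x_j-\frac\delta2w_j\Bigr)\Bigr|
\le\frac{\kappa(|x_0|+F)}{M}. \tag*{$\square$}
\]

\bigskip\noindent\textbf{Theorem \ref{main}.} \emph{The bound \eqref{rate}
holds, and the covariance vanishes in cases (i) and (ii).}

\medskip\noindent
Proof: Take $A$ from Lemma \ref{growth} with $\varepsilon=1/(2\kappa)$. Fix $s$
and put $F=2A+|X_0|+|Y_0|/\kappa$. If $|f(Y_j)|\le F$ for all $j<h$, which is
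vacuous for $h=0$, then Lemma \ref{linear} and $M_s\ge1$ give
\[
|f(Y_h)|\le A+\frac{|Y_h|}{2\kappa}
\le A+\frac{|Y_0|+\kappa(|X_0|+F)}{2\kappa}=F .
\]
By induction, $|f(Y_h)|\le F$ for every $h$. Since $\|X_0\|_2$ and $\|F\|_2$ are
bounded in $s$, Lemma \ref{linear} yields
\begin{equation}\label{key}
\|Y_h(s)-\beta^hY_0(s)\|_2\le C/M_s\qquad\text{for all }h\ge0 .
\end{equation}
The triangle inequality gives $d(S)\le2\max_{u\in S}\|s^2-u^2\|$, so
$1/M_s\le e^{-d(S)^2/4}\le1$. Write $Y_h(s)$ as $\beta^hY_0(s)$ plus a remainder,
and likewise $Y_{h'}(s')$. Their covariance is $\beta^{h+h'}c_0(s,s')$ plus three
terms involving a remainder. By \eqref{key} and the Cauchy--Schwarz inequality,
each of these is at most $Ce^{-d(S)^2/4}$ in absolute value. This proves
\eqref{rate}.

In both (i) and (ii), $\bigcup_nS_n$ is unbounded. Fixing $v\in S_1$, we get
$d(S_n)\ge\max_{u\in S_n}\|u^2-v^2\|\to\infty$. The leading term
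$\beta^{h_n+h_n'}c_0(s_n,s_n')$ tends to $0$ in case (i) by A1. In case (ii) it
does so because its absolute value is at most $C|\beta|^{|h_n-h_n'|}$.
\hfill$\square$

\bigskip\noindent\textbf{Theorem \ref{false}.} \emph{Under the standard
specification, \eqref{floor} holds with one $q>0$ for all compact $S\subset D$.}

\medskip\noindent
Proof: We first trap the trajectory with a nearly constant force. Since $D$ is
bounded, all the masses concerned are at most some $\bar M$. Let $(y_h,x_h)$
solve \eqref{lin} with $M=M_s$, $w_j\equiv-1$ and $y_0=x_0=0$. Then
$x_h\to\delta/\{2(1-\alpha)\}$, and so
\[
\lim_hy_h=\frac{\delta^2}{2M_s(1-\alpha)(1-\beta)}
\ge\ell:=\frac{\delta^2}{2\bar M(1-\alpha)(1-\beta)}>0 .
\]
Put $b=(2+2\kappa)/\ell$ and $R=1+\kappa(b+2)$, and consider the event
\[
\mathcal E=\Bigl\{|X_0(s)|\le1,\ |Y_0(s)|\le1,\ \max_{|y|\le R}|f(y)+b|\le1\Bigr\}.
\]
Its probability $q$ depends on neither $s$ nor $S$.

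On $\mathcal E$, if $|Y_j|\le R$ for $j<h$, then Lemma \ref{linear} with $F=b+1$
gives $|Y_h|\le R$. Thus $|Y_h|\le R$ for all $h$. The pair
$(Y_h-by_h,X_h-bx_h)$ therefore solves \eqref{lin} with
$w_j=f(Y_j)+b\in[-1,1]$, and the same lemma gives $|Y_h-by_h|\le1+2\kappa$. Hence
\begin{equation}\label{trap}
\liminf_hY_h\ge b\ell-1-2\kappa=1\qquad\text{on }\mathcal E .
\end{equation}

Next, $q>0$. This is an instance of the usual description of Gaussian supports
\citep{VZ}, and we verify it directly. Comparing covariances shows that $V$ has
the law of
\[
\sigma e^{-\eta y^2}\sum_{i\ge0}\xi_i\frac{(2\eta)^{i/2}y^i}{\sqrt{i!}},
\qquad \xi_i\text{ independent }N(0,1).
\]
The expected $C^1[-R,R]$ norms of the terms are summable. Approximating
$-bye^{\eta y^2}$ in $C^1[-R,R]$, choose a polynomial $P$ such that
$(e^{-\eta y^2}P)'$ is within $1/3$ of $-b$ on $[-R,R]$. For a large enough
$I\ge\deg P$, Markov's inequality shows that, with positive probability, the part
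of the series with $i>I$ has derivative bounded by $1/3$ on $[-R,R]$. The part
with $i\le I$ has derivative within $1/3$ of $(e^{-\eta y^2}P)'$ there whenever
$(\xi_0,\ldots,\xi_I)$ lies in a certain non-empty open set. These two events and
the conditions on $X_0(s)$ and $Y_0(s)$ are independent, so $q>0$.

Finally, we use the classical variance computation behind the weak law of large
numbers. Replacing $(X_0,Y_0,V(\cdot))$ by $(-X_0,-Y_0,V(-\,\cdot))$ preserves the
joint law and changes the sign of every $Y_h$. Hence $EY_h=0$. For
$T_N=N^{-1}\sum_{h<N}Y_h$, Fatou's lemma and \eqref{trap} give
$\liminf_N\var(T_N)\ge q$. On the other hand, $\var(T_N)$ is the average of $N^2$
covariances. They are uniformly bounded by \eqref{rate}, and at most $2mN$ of them
have $|h-h'|<m$. So $\limsup_N\var(T_N)$ is at most the supremum in
\eqref{floor}. \hfill$\square$

\bigskip\noindent\textbf{Theorem \ref{markov}.} \emph{The Markov version
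satisfies the conclusions of Theorem \ref{main} and the bound \eqref{geom}.}

\medskip\noindent
Proof: Let $\mathcal F_j$ be generated by the initial fields and by $f_i,g_i$ for
$i<j$. The copy $f_j$ is independent of $\mathcal F_j$, and $g_j$ is independent
of $\mathcal F_j$ and $f_j$ jointly. Therefore $f_j(Y_j)$, $g_j(Y_j)$ and
$g_j(Y_{j+1})$ have conditional mean $0$ given $\mathcal F_j$ and, by
stationarity, $L^2$ norm $\|f(0)\|_2$. The two geometric sums in the proof of
Lemma \ref{linear}, taken in $L^2$, give $\|X_h\|_2\le C$ and \eqref{key}. The
proof of Theorem \ref{main} from \eqref{key} onwards is unchanged.

Fix $\rho$ with $\max(|\beta|,\alpha^2)<\rho<1$. By symmetry, take $h=h'+k$ with
$k\ge0$. Then
\[
E\bigl(Y_h(s)\mid\mathcal F_{h'}\bigr)
=\beta^kY_{h'}(s)+\frac{\alpha\delta}{M_s}X_{h'}(s)
\sum_{i=0}^{k-1}\beta^{k-1-i}\alpha^{2i},
\]
which has $L^2$ norm at most $C\rho^k$. As $Y_{h'}(s')$ is
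$\mathcal F_{h'}$-measurable and bounded in $L^2$, the Cauchy--Schwarz inequality
gives \eqref{geom}. \hfill$\square$

\end{document}
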